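# What a Teacher Modality Is Worth: An Exact Criterion for Cross-Modal Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal knowledge distillation (KD) trains a student on one modality with supervision computed from another. Xie, Xu and Sanguinetti proposed that it helps when the student's representation shares more mutual information with the teacher than with the labels, and proved a version for linear Gaussian regression. We determine the exact large-sample criterion for optimal students. Our results cover every class of finite pseudo-dimension $d$, every input distribution and prior, and the usual losses. We prove that, up to an error $o(d\log(n/d)/n)$, learning from $n$ examples is equivalent to optimal lossy compression of the target, with distortion given by the Kullback–Leibler (KL) divergence of the supervision. Consequently, one teacher output can replace $\gamma$ labels if the teacher's KL divergences are at least $\gamma$ times those of the labels. For neural network students this condition is also necessary, and the error term is negligible relative to the minimax risk. The mutual information criterion agrees with ours under Gaussian noise and is sufficient in symmetric binary classification. In general it can misjudge a teacher by an arbitrarily large factor in either direction.

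## 1 Introduction

In knowledge distillation, a student model learns from the outputs of a teacher (Hinton et al., 2015). In the cross-modal version the teacher reads data, such as a biopsy, that will be unavailable when the student is deployed. Such data are costly, so one would like to know beforehand how many labels a teacher output is worth.

Xie et al. (2025) suggested comparing two channels that leave the student representation $H_2$. One leads to the teacher representation $H_1$ and the other to the label $Y$. Their Cross-modal Complementarity Hypothesis (CCH) predicts a benefit when
$$I(H_1;H_2)>I(H_2;Y).$$
They proved this for a linear student, jointly Gaussian data and a small distillation weight, and reported supporting experiments with neural networks.

The CCH does not mention the student's architecture, and it is not obvious that any such rule can be exact. The classical comparisons of channels, due to Blackwell (1953) and Körner and Marton (1977), are much more demanding than one information inequality. General learning bounds lose constant factors, and a constant factor is precisely what separates one teacher from another.

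We show that an exact architecture-free rule exists at leading order. Our contributions are the following.

- **A formula for the optimal learning curve** (Theorem 1). It is the solution of a rate–distortion problem in which the supervision enters only through its KL divergences.
- **A necessary and sufficient criterion** for a teacher output to replace $\gamma$ labels (Theorem 2). The same theorem compares two teachers, or labels with and without a teacher.
- **An assessment of the CCH** (Section 4), with cases where it is correct and cases where it misjudges the teacher by an unbounded factor.

## 2 Related work

### 2.1 Unimodal KD

Menon et al. (2021) and Dao et al. (2021) explain distillation through the bias and variance of soft labels. Zhao and Zhu (2023) find minimax rates for several kinds of teacher output on finite domains. We ask for the leading constant, for general student classes.

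### 2.2 Cross-modal KD

**Modality gaps.** A teacher may respond to features that are irrelevant to the student's task (Xue et al., 2023). For students with a fixed linear solution map and squared loss, Jo and Um (2026) give an exact gain identity that includes this effect. They also show that criteria ignoring the labels cannot determine the gain. We study the best possible student, and represent a modality gap by additional coordinates of $H_2$.

**Theoretical foundations.** Vapnik and Vashist (2009) and Lopez-Paz et al. (2016) argue for privileged information by comparing VC-type upper bounds. For binary labels with bounded noise, Zhivotovskiy and Hanneke (2018) obtain class-dependent bounds that match up to constants under regularity conditions.

The work closest to Theorem 1 concerns the information that a sample carries about its target. Clarke and Barron (1990) compute it for a fixed smooth parametric prior. For general priors, Haussler and Opper (1997) bound it below using Hellinger distance and above using KL divergence. Hafez-Kolahi et al. (2021) give rate–distortion bounds on excess risk, and Jeon and Van Roy (2022) characterize cumulative log-loss by rate–distortion up to a constant factor. The upper bound in Theorem 1(a) is the standard one from this literature. Our contribution is the matching lower bound, uniformly over priors, together with the risk formula and the comparison theorem.

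Several ingredients have precedents. KL divergence is Verdú's (1990) capacity per unit cost, and Gentile and Helmbold (1998) used information arguments to obtain logarithmic factors in lower bounds for noisy learning. Our preliminary estimator follows Yang and Barron (1999). Intersecting the truth with a posterior sample is inspired by the proof of the spread lemma of Mossel et al. (2022).

## 3 The divergence criterion

Let $H_2=f(X_2)$ be the representation that the student should learn. A *signal* $Z$ is the supervision attached to an input: the label $Y$, the teacher output $H_1$, or both. Write $W_\theta$ for its law when $H_2=\theta$, and set
$$D_Z(\theta,\theta')=\mathrm{KL}(W_\theta\|W_{\theta'}).$$

After many examples, the dominant errors occur on small regions that the student has not yet located. On such a region it believes the representation to be $\theta'$ when it is really $\theta$. Each example there contributes $D_Z(\theta,\theta')$ nats of evidence, and the region is found once the evidence pays for describing it. This suggests the following rule.

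> **Divergence criterion.** One teacher output can replace $\gamma$ labels when
> $$D_{H_1}(\theta,\theta')\ge\gamma\,D_Y(\theta,\theta')\quad\text{for all }\theta,\theta'.$$

We now make this precise.

**Students.** The input $X_2$ has an arbitrary law $\mu$. Let $\Theta\subset\mathbb R^r$ be compact, with the maximum norm $|\cdot|$. The target $f$ belongs to a class $\mathcal F$ of measurable $\Theta$-valued maps, each of whose coordinate classes has pseudo-dimension at most $d$, where $d\ge1$. This includes any fixed ReLU architecture with clipped or one-hot outputs (Bartlett et al., 2019).

**Signals.** Given $X_2=x$, the signal has law $W_{f(x)}$. Any systematic dependence of the teacher on $x$ must therefore be included among the coordinates of $f$. All signals have positive densities $w_\theta$ with respect to a common measure, satisfying
$$|\log w_\theta(z)-\log w_{\theta'}(z)|\le b(z)|\theta-\theta'|,\qquad \sup_\theta\int b^2\,dW_\theta<\infty. \tag{1}$$
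A signal is *identifying* if its Hellinger distances satisfy $|\theta-\theta'|\le C\,\mathrm{Hel}(W_\theta,W_{\theta'})$ for some constant $C$.

**Losses.** Predictions lie in a set $\mathcal A\supseteq\Theta$. The loss $\rho\ge0$ is bounded, and for $\theta,h\in\Theta$ and $a\in\mathcal A$,
$$\rho(\theta,h)\le C|\theta-h|^2,\qquad |\rho(\theta,a)-\rho(\theta,h)-\rho(h,a)|\le C|\theta-h|\sqrt{\rho(h,a)}. \tag{2}$$
This holds for the squared error of any Lipschitz function of $\theta$. It holds for excess cross-entropy when the class probabilities are Lipschitz and bounded below. It also holds for $\mathbf 1\{\theta\ne a\}$ when $\mathcal A=\Theta$ is finite.

Draw $f$ from a prior on $\mathcal F$, and let $S^n$ consist of $n$ examples $(X_2,Z)$ that are independent given $f$. To avoid measurability questions we take priors of finite support. No bound depends on the support. For a random function $h$, write
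$$\bar\rho(h)=\mathbb E\int\rho(f,h)\,d\mu,\qquad \bar D(h)=\mathbb E\int D_Z(f,h)\,d\mu .$$
The Bayes risk $R_Z(n)$ is the infimum of $\bar\rho$ over predictors computed from $S^n$. The minimax risk over $\mathcal F$ is $R_Z^*(n)$. Students may randomize, and they know $\mu$ and $(W_\theta)$. Sample sizes are rounded down.

A *description* is a random variable $U$, jointly distributed with $f$, together with a $\Theta$-valued function $h$ determined by $U$. Define
$$J_Z(n)=\inf_{(U,h)}\big\{I(f;U)+n\bar D(h)\big\}. \tag{3}$$
This is Shannon's rate–distortion problem at slope $n$. It depends on the signal only through $nD_Z$.

Put $L=\log(n/d)$. All asymptotics are as $n/d\to\infty$ and are **uniform in $d$, $\mathcal F$, $\mu$ and the prior**, unless these are explicitly fixed. The set $\Theta$, the constants in the assumptions, and the parameters $\delta,\gamma$ below are held fixed.

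**Theorem 1 (learning is lossy compression).** *Let $Z$ be identifying.*

*(a) The information in the sample satisfies*
$$0\le J_Z(n)-I(f;S^n)\le O(dL^{2/3}).$$

*(b) Let $(U,h)$ attain (3) to within $dL^{2/3}$. For every loss satisfying (2) and every $\delta\in(0,1)$,*
$$R_Z((1+\delta)n)-O\Big(\frac{dL^{11/12}}n\Big)\ \le\ \bar\rho(h)\ \le\ R_Z((1-\delta)n)+O\Big(\frac{dL^{11/12}}n\Big).$$

A single solution of (3) thus gives the optimal risk for all losses at once. The factors $1\pm\delta$ allow for jumps in the learning curve, which do occur (Lemma 4).

Call $(\mathcal F,\mu)$ *rich* if the following holds for all $\theta,\theta'\in\Theta$, $M\ge1$ and $0<p\le1/M$. There are disjoint sets $E_1,\dots,E_M$ of mass $p$ such that each function equal to $\theta$ on $E_j$ and $\theta'$ elsewhere lies in the $L^2(\mu)$-closure of $\mathcal F$.

Four ReLU units can approximate the indicator of a slab. Hence networks of width at least four, with unrestricted weights and clipped or one-hot outputs, are rich whenever some input coordinate has an atomless law.

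**Theorem 2 (the criterion).** *Let $Z,Z'$ be signals and let $\gamma>0$.*

*(a) If $Z'$ is identifying and $D_{Z'}\ge\gamma D_Z$ on $\Theta^2$, then for every $\delta>0$,*
$$R_{Z'}\big((1+\delta)n/\gamma\big)\le R_Z(n)+o(dL/n).$$

*(b) Fix a rich $(\mathcal F,\mu)$. Suppose that $D_{Z'}(\theta,\theta')<\gamma D_Z(\theta,\theta')$ for a pair with $\rho(\theta,\theta')>0$. Then there are $\delta>0$ and a sequence of priors for which*
$$R_Z(n)=o\Big(\frac{\log n}n\Big),\qquad R_{Z'}\big((1+\delta)n/\gamma\big)=\Omega\Big(\frac{\log n}n\Big).$$

When $Z=Y$ and $\rho$ is the excess cross-entropy $D_Y$, the requirement $\rho(\theta,\theta')>0$ is automatic. The number of labels that an identifying signal $Z'$ is guaranteed to replace is then exactly $\inf D_{Z'}/D_Y$, taken over pairs with $D_Y>0$.

**Corollary 3.** *Fix a rich $(\mathcal F,\mu)$, a loss that does not vanish identically on $\Theta^2$, and $\delta\in(0,1)$. Under the hypotheses of Theorem 2(a),*
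$$R^*_{Z'}\big((1+\delta)n/\gamma\big)\le(1+o(1))R^*_Z(n).$$
*If both signals are identifying and $D_{Z'}=\gamma D_Z$, then also*
$$R^*_{Z'}\big((1-\delta)n/\gamma\big)\ge(1-o(1))R^*_Z(n).$$

For proportional divergences, the exchange rate is therefore exactly $\gamma$ for each rich architecture and input distribution separately. The proofs are in Appendix A.

## 4 Examples

### 4.1 Gaussian noise

Let $H_2\in[-1,1]$ be nonconstant. Let $Y$ and $H_1$ equal $H_2$ plus jointly Gaussian noises, with precisions $s_Y,s_1$ and correlation $\kappa\in(-1,1)$. All divergences are multiples of $(\theta-\theta')^2$, and the exchange rates against labels are
$$\gamma_{H_1}=\frac{s_1}{s_Y},\qquad \gamma_{(H_1,Y)}=1+\frac{(\sqrt{s_1/s_Y}-\kappa)^2}{1-\kappa^2}.$$
Mutual information increases strictly with precision, so the CCH inequality is equivalent to $\gamma_{H_1}>1$.

For an unrestricted modality gap, take $\Theta=[-1,1]^2$, with the label measuring the first coordinate and the teacher the second. Minimizing over the second coordinate of $\theta-\theta'$ gives $\inf D_{(H_1,Y)}/D_Y=1$. No saving is then guaranteed, however precise the teacher is.

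### 4.2 Intermittent supervision

Return to scalar $H_2$. For $s\ge1$, let $G_s$ report $H_2+\mathcal N(0,1/s)$ with probability $s^{-1/2}$, and a blank otherwise. Then
$$D_{G_s}=\sqrt s\,D_{G_1},\qquad I(G_s;H_2)\le\frac{\log(1+s)}{2\sqrt s}\longrightarrow0\quad(s\to\infty).$$
For large $s$, the teacher $G_s$ fails the CCH test against labels $G_1$, yet each of its outputs is worth $\sqrt s$ labels. With the roles exchanged, the teacher passes the test and is worth only $1/\sqrt s$ labels.

### 4.3 Classification

For an independent copy $H_2'$ of $H_2$,
$$I_{\rm sym}(Z;H_2):=\mathbb E\,D_Z(H_2,H_2')=I(Z;H_2)+\mathrm{KL}(P_Z\otimes P_{H_2}\|P_{Z,H_2}).$$
The last term is the *lautum information* of Palomar and Verdú (2008). Suppose that $\Theta$ is finite and each signal has the same positive divergence between all distinct classes. The exact exchange rate is then
$$\gamma=\frac{I_{\rm sym}(H_1;H_2)}{I_{\rm sym}(Y;H_2)}.$$
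In this case the CCH inequality becomes exact once lautum information is added to both sides.

For two balanced classes, symmetric label flips and a symmetric teacher, the original inequality is already sufficient:
$$I(H_1;H_2)>I(H_2;Y)\quad\Longrightarrow\quad\gamma\ge\frac{I(H_1;H_2)}{I(H_2;Y)}.$$
To see this, note that a binary symmetric channel of bias $u$ has information $\sum_{k\ge1}u^{2k}/(2k(2k-1))$ and divergence $\sum_{k\ge1}2u^{2k}/(2k-1)$. The coefficient ratios $4k$ increase, so the ratio of the derivatives increases in $u$. Thus divergence is a convex function $\psi$ of information, with $\psi(0)=0$. A symmetric teacher is equivalent to a mixture of such channels with observed bias. By Jensen's inequality its divergence is at least $\psi(I(H_1;H_2))$. The claim follows because $\psi(t)/t$ increases.

## 5 Conclusion

A teacher can be judged by comparing the two channels that leave the student representation, as Xie et al. proposed. The quantity to compare is KL divergence. It determines the optimal learning curve at order $d\log(n/d)/n$, which is the minimax order for a fixed rich architecture.

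The results concern optimal students that know the channel, and do not assert that a particular distillation loss attains the optimum. The relative error decays only logarithmically. The results also do not distinguish teachers on problems whose risk is already $o(d\log(n/d)/n)$, such as regular parametric models.

## References

- Bartlett, Harvey, Liaw and Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Clarke and Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*.
- Dao, Kamath, Syrgkanis and Mackey (2021). Knowledge distillation as semiparametric inference. *ICLR*.
- Gentile and Helmbold (1998). Improved lower bounds for learning from noisy examples: an information-theoretic approach. *COLT*.
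- Hafez-Kolahi, Moniri, Kasaei and Baghshah (2021). Rate-distortion analysis of minimum excess risk in Bayesian learning. *ICML*.
- Haussler and Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*
- Hinton, Vinyals and Dean (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.
- Jeon and Van Roy (2022). An information-theoretic framework for deep learning. *NeurIPS*.
- Jo and Um (2026). Whether to distill across modalities: an exact gain identity and a decision rule. arXiv:2612.33771.
- Körner and Marton (1977). Comparison of two noisy channels. *Topics in Information Theory*.
- Lopez-Paz, Bottou, Schölkopf and Vapnik (2016). Unifying distillation and privileged information. *ICLR*.
- Menon, Rawat, Reddi, Kim and Kumar (2021). A statistical perspective on distillation. *ICML*.
- Mossel, Niles-Weed, Sun and Zadik (2022). A second moment proof of the spread lemma. arXiv preprint.
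- Palomar and Verdú (2008). Lautum information. *IEEE Trans. Inf. Theory*.
- van der Vaart and Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vapnik and Vashist (2009). A new learning paradigm: learning using privileged information. *Neural Networks*.
- Verdú (1990). On channel capacity per unit cost. *IEEE Trans. Inf. Theory*.
- Xie, Xu and Sanguinetti (2025). Information-theoretic criteria for knowledge distillation in multimodal learning. arXiv:2510.13182.
- Xue, Gao, Ren and Zhao (2023). The modality focusing hypothesis. *ICLR*.
- Yang and Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zhao and Zhu (2023). Towards the fundamental limits of knowledge transfer over finite domains. arXiv:2310.07838.
- Zhivotovskiy and Hanneke (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoret. Comput. Sci.*

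## Appendix A. Theoretical analysis

Throughout, $\|\cdot\|$ is the $L^2(\mu)$ norm, $n/d$ is large, and $C$ may change from line to line. Unless built from the examples, descriptions are taken independent of them given $f$. In A.1–A.4 the signal is identifying and its subscript is omitted.

### A.1 Preliminaries

By (1), $|w_\theta-w_h|\le(w_\theta+w_h)\,b\,|\theta-h|$. Hence
$$|D(\theta,a)-D(\theta,h)-D(h,a)|=\Big|\int(w_\theta-w_h)\log\frac{w_h}{w_a}\Big|\le C|\theta-h||h-a|. \tag{4}$$
Taking $a=\theta$ gives $D(\theta,h)\le C|\theta-h|^2$. Since $\mathrm{Hel}^2\le\mathrm{KL}$, we conclude that $D(\theta,h)\asymp|\theta-h|^2$.

We use two standard results (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

- A class of pseudo-dimension $O(d)$ with envelope $e$ has $L^2(Q)$ covering number at most $(C/\varepsilon)^{Cd}$ at radius $\varepsilon\|e\|_{L^2(Q)}$, for every $Q$ and $0<\varepsilon<1$.
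- Any finite class with this covering bound satisfies $\mathbb E\sup_\phi|\sum_{i\le n}(\phi(\xi_i)-\mathbb E\phi)|\le C\sqrt{dn\,\mathbb Ee^2}$ for i.i.d. $\xi_i$.

**Lemma 1.** *Fix $\Theta$-valued functions $c,k$ and a bounded function $e\ge|k-c|$. For $g\in\mathcal F$, let $Tg$ equal $g$ where $|g-c|\le e$ and $k$ elsewhere. For every finite measure $Q$ and $t>0$, the class $T\mathcal F$ contains a $t$-net in $L^2(Q)$ of log-cardinality at most*
$$Cd\log\big(2+\|e\|_{L^2(Q)}/t\big).$$
*The same holds if $T$ is defined with strict inequality.*

*Proof.* The subgraph of a coordinate of $Tg-c$ is a fixed Boolean combination of a fixed set and $2r+1$ comparisons of coordinates of $g$ with thresholds not depending on $g$. By Sauer's lemma these subgraphs have VC dimension at most $Cd$. Also $|Tg-c|\le e$. Apply the covering bound to each coordinate. ∎

For a description $(U,h)$, let $P_h^n$ be the law of $n$ examples with target $h$, and set
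$$K_n(U,h)=\mathbb E\,\mathrm{KL}(P_{S^n|U}\|P_h^n)=n\bar D(h)-I(f;S^n|U).$$
Write $\mathcal I(n)=I(f;S^n)$. The chain rule gives
$$I(f;U)+n\bar D(h)-\mathcal I(n)=I(f;U|S^n)+K_n(U,h). \tag{5}$$
In particular, $\mathcal I(n)\le J(n)$.

Describing $f$ by a net of radius $\sqrt{d/n}$ bounds $J(n)$. The increments $\iota(n)=\mathcal I(n+1)-\mathcal I(n)$ are nonincreasing, since the examples are i.i.d. given $f$. Therefore
$$\mathcal I(n)\le J(n)\le CdL,\qquad \iota(n)\le CdL/n. \tag{6}$$

Let $q_j(x)=\mathbb E[W_{f(x)}|S^j]$ be the predictive law. Choose $\hat f_j(x)\in\Theta$ measurably to minimize $\mathrm{Hel}(W_\theta,q_j(x))$. For any random $\Theta$-valued function $g$, the triangle inequality gives
$$\mathbb E\|\hat f_j-g\|^2\le C\,\mathbb E\int\mathrm{Hel}^2(q_j,W_g)\,d\mu. \tag{7}$$
Since $\iota(j)=\mathbb E\int\mathrm{KL}(W_f\|q_j)\,d\mu$, it follows that $\mathbb E\|\hat f_j-f\|^2\le C\iota(j)$.

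### A.2 Proof of Theorem 1(a)

It remains to bound $J(n)$ above. Take a pilot sample $V$ of size $m=\lceil nL^{-1/3}\rceil$, independent of $S^n$ given $f$. Let $c=\hat f_m$ be computed from $V$. Then
$$n\,\mathbb E\|f-c\|^2\le CdL^{4/3}. \tag{8}$$

Condition on $V$, and let $\pi$ be the resulting law of $f$. Write $p_g=\prod_{i\le n}w_{g(X_i)}(Z_i)$ and $\bar p=\sum_g\pi(g)p_g$. Draw $f'$ from the posterior given $S^n$, conditionally independently of $f$. The joint density of $(f,f',S^n)$ is $\pi(f)\pi(f')p_fp_{f'}/\bar p$.

At each input, let $f\wedge f'$ be whichever of the two values is closer to $c$, with ties resolved in favour of $f$. Let $f\vee f'$ be the other value. Then
$$p_fp_{f'}=p_{f\wedge f'}\,p_{f\vee f'}.$$
Comparing the conditional law of the sample with $P^n_{f\vee f'}$ gives
$$0\le\mathbb E\,\mathrm{KL}\big(P_{S^n|f,f'}\,\|\,P^n_{f\vee f'}\big)=\mathbb E\log\frac{p_{f\wedge f'}}{\bar p}-I(f;f').$$
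Add $\mathbb E\log(p_f/p_{f\wedge f'})$ and average over $V$. This yields the key inequality
$$I(f;S^n|V)\ge I(f;f'|V)+\mathbb E\log\frac{p_f}{p_{f\wedge f'}}. \tag{9}$$

The function $f\wedge f'$ ranges over a small class once either argument is fixed. We use this in both directions.

*Fix $V$ and $f$.* Lemma 1, with $k=f$ and $e=|f-c|$, applies to $\{f\wedge g:g\in\operatorname{supp}\pi\}$. By (1), the corresponding one-example log-likelihood ratios have envelope $2b(z)e(x)$. They satisfy the uniform covering bound, by Lemma 1 applied to measures weighted by $b^2$. The maximal inequality is uniform in $g$, so it applies to $g=f'$. Together with (8), it gives
$$\mathbb E\log\frac{p_f}{p_{f\wedge f'}}\ge n\bar D(f\wedge f')-CdL^{2/3}. \tag{10}$$

*Fix $V$ and $f'$.* Lemma 1, with $k=f'$ and $e=|f'-c|$, gives a $\sqrt{d/n}$-net for the possible functions $f\wedge f'$. Its expected log-cardinality is at most $Cd\log L$, because $f'$ also satisfies (8). Let $h$ be the net point nearest to $f\wedge f'$. From (4), (8) and $|f-f\wedge f'|\le2|f-c|$,
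$$n\bar D(h)\le n\bar D(f\wedge f')+CdL^{2/3}. \tag{11}$$

Use $U=(V,f',h)$ in (3), where only its joint law with $f$ matters. By (9)–(11),
$$J(n)\le\mathcal I(m)+I(f;f'|V)+Cd\log L+n\bar D(h)\le\mathcal I(m+n)+CdL^{2/3}.$$
Finally, $\mathcal I(m+n)-\mathcal I(n)\le m\,\iota(n)\le CdL^{2/3}$. ∎

### A.3 From information to risk

The next lemma says that if fresh examples look as though they came from $h$, then $h$ is nearly optimal for every loss.

**Lemma 2.** *Let $(U,h)$ satisfy $\bar D(h)=O(dL/n)$, and let $1\le m\le n$. Every predictor $a$ determined by $U$ satisfies*
$$\bar\rho(h)\le\bar\rho(a)+C\,\frac{K_m(U,h)+d\log L}{m},$$
*where $K_m$ is computed with $m$ fresh examples.*

*Proof.* Put $s(x)=\mathbb E[\,|f(x)-h(x)|\mid U]$. Let $h'$ equal $f$ on $G=\{|f-h|\le Ls\}$ and $h$ elsewhere.

Given $U$, apply Lemma 1 with $c=k=h$ and $e=Ls$, and replace $h'$ by the nearest point $h''$ of a $\sqrt{d/(nL)}$-net. Since $\mathbb E\|s\|^2\le\mathbb E\|f-h\|^2\le CdL/n$, we have $I(f;h''|U)\le Cd\log L$. By (4), $\bar D(h'')\le\bar D(h')+Cd/n$. Applying (5) conditionally on $U$ gives
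$$I(f;S^m|U)\le m\bar D(h')+Cd\log L.$$
The left side equals $m\bar D(h)-K_m$. Hence
$$\mathbb E\int_G|f-h|^2\,d\mu\le C\big(\bar D(h)-\bar D(h')\big)\le C(K_m+d\log L)/m .$$

Markov's inequality gives $\mathbb P(x\notin G|U)\le1/L$. Split the expectation defining $s$ according to $G$ and use Cauchy–Schwarz:
$$s^2\le2\,\mathbb E[|f-h|^2\mathbf 1_G|U]+\frac2L\,\mathbb E[|f-h|^2|U].$$
Thus $\mathbb E\|s\|^2\le C(K_m+d\log L)/m$. Finally, (2) gives, at each input,
$$\mathbb E[\rho(f,a)-\rho(f,h)\mid U]\ge\rho(h,a)-Cs\sqrt{\rho(h,a)}\ge-C^2s^2/4 .$$
Integrating proves the lemma. ∎

The following lemma says that side information adding little to the sample can be replaced by slightly more examples.

**Lemma 3.** *Fix $\delta\in(0,1)$. Suppose $(U,h)$ satisfies $I(f;U|S^n)\le\Delta$, where $dL^{2/3}\le\Delta\le\delta dL$. Then*
$$R((1+\delta)n)\le\bar\rho(h)+C\Big(\frac{\Delta}{\delta dL}\Big)^{1/4}\frac{dL}n .$$

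*Proof.* Set $\eta=(\Delta/(\delta dL))^{1/2}$, $B=\lfloor1/\eta\rfloor$ and $m=\lfloor\delta n/(2B)\rfloor$. Then $\Delta/m\le C\eta dL/n$. The interval $[n,(1+\delta)n]$ contains $B$ consecutive windows of length $2m$. By (6), one of them, $[k-m,k+m]$, satisfies
$$\iota(k-m)-\iota(k+m)\le C\eta dL/n. \tag{12}$$

Choose $(V,g)$ attaining $J(k)$ to within $1$, independently of $U$ given $f$. Then $\bar D(g)\le CdL/n$. By Theorem 1(a), its cost in (3) at slope $k$ is at most $\mathcal I(k)+C\Delta$. Its cost at slope $k-m$ is at least $\mathcal I(k-m)$. Subtracting,
$$m\bar D(g)\le m\,\iota(k-m)+C\Delta. \tag{13}$$
Conditional independence, the hypothesis and (5) also give
$$I(f;U,V|S^k)\le I(f;U|S^k)+I(f;V|S^k)\le C\Delta. \tag{14}$$

Let $U^+=(S^k,U,V)$. By (14), the next $m$ examples carry at least $m\,\iota(k+m)-C\Delta$ nats about $f$ given $U^+$. Combining this with (12) and (13),
$$K_m(U^+,g)/m\le C\eta dL/n. \tag{15}$$
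Since $h$ is determined by $U^+$, Lemma 2 yields
$$\bar\rho(g)\le\bar\rho(h)+C\eta dL/n. \tag{16}$$

It remains to recover $g$ from examples alone. Let $q_j^+$ be the predictive law given $(S^j,U,V)$. By the chain rule and data processing,
$$\sum_{j=k}^{k+m-1}\mathbb E\int\big[\mathrm{KL}(q_j^+\|q_j)+\mathrm{KL}(q_j^+\|W_g)\big]d\mu\le I(f;U,V|S^k)+K_m(U^+,g).$$
By (14) and (15), some summand is at most $C\eta dL/n$. For that $j$, the Hellinger triangle inequality and (7) give $\mathbb E\|\hat f_j-g\|^2\le C\eta dL/n$. Using (2) and $\mathbb E\|f-g\|^2\le CdL/n$, we obtain
$$\bar\rho(\hat f_j)\le\bar\rho(g)+C\sqrt\eta\,dL/n .$$
Together with (16) and $j\le(1+\delta)n$, this proves the lemma. ∎

### A.4 Proof of Theorem 1(b)

By part (a) and (5), both $I(f;U|S^n)$ and $K_n(U,h)$ are $O(dL^{2/3})$. The left inequality follows from Lemma 3.

For the right inequality, put $i=\lfloor(1-\delta)n\rfloor$. The chain rule gives
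$$K_{n-i}\big((U,S^i),h\big)=K_n(U,h)-K_i(U,h)=O(dL^{2/3}).$$
Also $\bar D(h)=O(dL/n)$ by (6). Apply Lemma 2 to $((U,S^i),h)$ and take the infimum over predictors computed from $S^i$. ∎

### A.5 Proof of Theorem 2(a)

We may assume that $Z$ is identifying. Otherwise, append to it a conditionally independent copy of $Z'$ with a small fixed probability. This can only lower $R_Z$, and it decreases $\gamma$ by an arbitrarily small amount, which $\delta$ absorbs.

Fix $\delta\in(0,1)$, and put $n'=\lceil(1+\delta)n/\gamma\rceil$ and $N=n+n'$. For $t\in[0,1]$, let $Z_t$ report $Z$ with probability $(1-t)n/N$, report $Z'$ with probability $tn'/N$, and be blank otherwise. It also records which case occurred. These signals satisfy (1) and are identifying, with constants uniform in $t$. Their divergences are
$$D_t=\frac nN D_Z+t\rho_0,\qquad \rho_0=\frac{n'D_{Z'}-nD_Z}{N}.$$
The hypothesis gives $\rho_0(\theta,\theta')\asymp|\theta-\theta'|^2$. By (4), **$\rho_0$ is itself a loss satisfying (2)**, with $\mathcal A=\Theta$.

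Let $J_t(N)$ be the value of (3) for $Z_t$, and let $r_t$ be the Bayes risk of $Z_t$ for the loss $\rho_0$. As an infimum of affine functions with bounded slopes, $J_t(N)$ is concave and Lipschitz in $t$. Wherever it is differentiable, its derivative is the limit of $N\bar\rho_0(h)$ along minimizing descriptions. For fixed $\varepsilon\in(0,1/3)$, Theorem 1(b) therefore gives, for almost every $t$,
$$r_t((1+\varepsilon)N)-o(dL/n)\le\frac{\partial_tJ_t(N)}N\le r_t((1-\varepsilon)N)+o(dL/n). \tag{17}$$

Let $(U,h)$ attain $J_Z(n)$ to within $1$. A superscript $U$ will denote a quantity computed under the prior $P_{f|U}$ and then averaged over $U$. Side information cannot increase Bayes risk, so $r_t^U\le r_t$.

Put $N^+=\lceil(1+3\varepsilon)N\rceil$, so that $(1-\varepsilon)N^+\ge(1+\varepsilon)N$. Since (17) is uniform over priors,
$$\frac{\partial_tJ_t^U(N^+)}{N^+}\le r_t^U((1+\varepsilon)N)+o(dL/n)\le\frac{\partial_tJ_t(N)}N+o(dL/n).$$
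For any prior, $J_t(N)\le J_t(N^+)\le(N^+/N)J_t(N)$, and these values are $O(dL)$. Integrating over $t$ thus gives
$$J^U_{Z'}(n')-J^U_Z(n)\le J_{Z'}(n')-J_Z(n)+O(\varepsilon dL)+o(dL). \tag{18}$$
The constant in $O(\varepsilon dL)$ does not depend on $\varepsilon$. Since $\varepsilon$ is arbitrary, the total error is $o(dL)$.

Let $S'$ consist of $n'$ examples supervised by $Z'$. By Theorem 1(a) and (18),
$$
\begin{aligned}
I(f;U|S')&=I(f;U)+I(f;S'|U)-I(f;S')\\
&\le I(f;U)+J^U_{Z'}(n')-J_{Z'}(n')+o(dL)\\
&\le I(f;U)+J^U_Z(n)-J_Z(n)+o(dL).
\end{aligned}
$$
Given $U$, the function $h$ costs no further information, so $J_Z^U(n)\le n\,\mathbb E\int D_Z(f,h)\,d\mu$. By the choice of $(U,h)$, we conclude that $I(f;U|S')=o(dL)$.

Lemma 3 for $Z'$, followed by Theorem 1(b) for $Z$, now gives
$$R_{Z'}((1+\delta)n')\le\bar\rho(h)+o(dL/n)\le R_Z((1-\delta)n)+o(dL/n).$$
Taking $\delta$ sufficiently small and rescaling $n$ proves the claim. ∎

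### A.6 Proofs of Theorem 2(b) and Corollary 3

Here $d$ is fixed, and we write $L=\log n$.

**Lemma 4.** *Fix $\theta\ne\theta'$ and $\beta,t>0$. Take $M=\lfloor n/L^2\rfloor$ disjoint sets $E_j$ of mass $\beta L/n$. Let $f$ equal $\theta$ on a uniformly chosen $E_j$ and $\theta'$ elsewhere. For any signal $Z$, with $D=D_Z(\theta,\theta')$,*
$$\frac nL\,R_Z(tn)\longrightarrow\begin{cases}\beta\rho(\theta,\theta')&\text{if }t\beta D<1,\\0&\text{if }t\beta D>1.\end{cases}$$

*Proof.* Suppose first that $D>0$. Restrict $\Theta$ to $\{\theta,\theta'\}$, keeping $\mathcal A$. The signal is now identifying, and the class has pseudo-dimension one.

Given a description, let $p_j$ be the conditional probability of index $j$ given $U$. Its rate is $\mathbb E\sum_jp_j\log(Mp_j)$, and each summand is at least $-1/M$. Consider its cost at slope $tn$.

- If $p_j\ge1/L$, the $j$th rate term is at least $p_j(L-O(\log L))$.
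- If $p_j<1/L$, the best reproduction on $E_j$ is $\theta'$, which contributes $p_jt\beta DL$.

Thus $J_Z(tn)\ge L\min(1,t\beta D)-O(\log L)$. The constant description $h\equiv\theta'$ costs $t\beta DL$, and the exact description $h=f$ costs $\log M$. So the former is optimal to within $O(\log L)$ when $t\beta D<1$, and the latter when $t\beta D>1$.

Apply Theorem 1(b) at a slightly larger $t$ in the first case and a slightly smaller $t$ in the second. In the first case, the constant predictor supplies the matching upper bound.

If $D=0$, the examples are uninformative. The risk is then at least that of any signal with small positive divergence, and the same conclusion holds. ∎

For fixed $n$, the risk of a student is uniformly continuous in $f\in L^2(\mu)$, with a modulus independent of the student. Indeed, Pinsker's inequality bounds the total variation between sample laws by $C\sqrt n\|f-g\|$, and (2) gives $|\rho(\theta,a)-\rho(h,a)|\le C|\theta-h|$. Hence, when $(\mathcal F,\mu)$ is rich, the priors of Lemma 4 can be moved into $\mathcal F$ with arbitrarily small change in risk.

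*Proof of Theorem 2(b).* Choose $\beta,\delta>0$ such that
$$\beta D_Z(\theta,\theta')>1>\frac{1+\delta}{\gamma}\,\beta D_{Z'}(\theta,\theta'),$$
and apply Lemma 4 to both signals. ∎

*Proof of Corollary 3.* On a finite subclass, the minimax theorem equates minimax risk with the supremum of Bayes risks. The class $\mathcal F$ is totally bounded in $L^2(\mu)$, so the continuity just noted gives $R_Z^*(n)=\sup R_Z(n)$ over finitely supported priors.

Theorem 2(a) is uniform over priors, and therefore also holds for $R^*$. Lemma 4 with small $\beta$ gives $R_Z^*(n)=\Omega(L/n)$, so the additive error is $o(R_Z^*(n))$. This proves the first inequality. The second follows by exchanging the signals and replacing $\gamma$ by $1/\gamma$. ∎
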